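# A SHORT PROOF OF JANSON'S BOUND FOR PARTLY DEPENDENT SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Janson's extension of Hoeffding's inequality to finite sums of bounded, partly dependent random variables. We condition on the large deviation and add up the squared shifts of the means. No exact fractional cover, Hölder inequality or moment generating function is needed. The same method gives the Bennett-type bound for summands that have finite variances and exceed their means by at most a constant. The inequalities are known; our contribution is the proof.

## 1. Introduction

Consider a random variable

$$X=\sum_{\alpha\in\mathcal A}Y_\alpha, \tag{1.1}$$

where $\mathcal A$ is finite and nonempty, and each $Y_\alpha$ is bounded. When the summands are independent, Hoeffding [7] gave a subgaussian bound for the tails of $X$. In many problems, such as U-statistics and subgraph counts, only certain subfamilies of the summands are independent. Janson [9] showed that the bound survives if its exponent is divided by $\chi^*(\mathcal A)$, the least total weight of a fractional cover by such subfamilies. Our aim is to prove this theorem as directly as possible.

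The proof in [9] has four steps. The cover is first modified so that every index is covered exactly once, which makes $X$ a linear combination of sums of independent variables. These sums are separated by Jensen's inequality with specially chosen weights. The moment generating function of each summand is then estimated. Finally, Markov's inequality is applied and a parameter is optimized.

Pelekis, Ramon and Wang [11] replaced the second step by a Hölder inequality and kept the other three, with exactness supplied by $b$-fold colourings. This gives the simplest earlier proof that we know. They treat $[0,1]$-valued variables with a dependency graph; the Hölder argument in full generality can be found in Batzaya, Bayarmagnai and Tegshjargal [1].

We do not decompose $X$. Conditioning on an event $B$ shifts the mean of each $Y_\alpha$. Measure this shift in units of the range of $Y_\alpha$. We show that the squared shifts add up to at most $\frac12\ln(1/\mathbb P(B))$ over any independent subfamily. Since these are nonnegative numbers, the definition of a fractional cover bounds their total at once. If $B$ is a large deviation of $X$, the total is large, and so $\mathbb P(B)$ is small. The whole proof, including the independent case, uses only the concavity of the logarithm, the bound $s(1-s)\le\frac14$ and the Cauchy–Schwarz inequality.

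Conditioning on a rare event is an old device in information theory, see Csiszár [4] and Marton [10]. The closest argument that we know is due to Gavinsky, Lovett, Saks and Srinivasan [5]. They apply the device, together with Shearer's entropy lemma, to read-$k$ families of indicators, which form a different model of dependence. See also Remarks 3.2 and 5.2.

Section 2 contains the statements and Section 3 their proofs. Two examples follow in Section 4, and Section 5 compares the method with earlier ones.

## 2. Results

**Definitions.** We use the terminology of [9].

- A set $I\subseteq\mathcal A$ is *independent* if the variables $Y_\alpha$, $\alpha\in I$, are mutually independent.
- A *proper fractional cover* is a finite family $\{(\mathcal A_j,w_j)\}_j$ of independent sets $\mathcal A_j$ and weights $w_j\in[0,1]$ with $\sum_{j:\alpha\in\mathcal A_j}w_j\ge1$ for all $\alpha\in\mathcal A$.
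- $\chi^*=\chi^*(\mathcal A)$ is the smallest total weight $\sum_jw_j$ of such a family.

The main theorem is [9, Theorem 2.1].

**Theorem 2.1** (Janson). *Let $X$ be given by (1.1), and assume that $a_\alpha\le Y_\alpha\le b_\alpha$ for real constants $a_\alpha,b_\alpha$. For every $t>0$, each of $\mathbb P(X\ge\mathbb EX+t)$ and $\mathbb P(X\le\mathbb EX-t)$ is at most*

$$\exp\Bigl(-\frac{2t^2}{\chi^*\sum_{\alpha\in\mathcal A}(b_\alpha-a_\alpha)^2}\Bigr). \tag{2.1}$$

*(If the denominator vanishes, (2.1) is read as $0$.)*

The method also gives the bound that takes variances into account. It extends Bennett's inequality [2], and in the form below it is due to [11]; see also [1]. Put $\varphi(x):=(1+x)\ln(1+x)-x$.

**Theorem 2.2.** *Let $X$ be given by (1.1). Assume that $Y_\alpha-\mathbb EY_\alpha\le b$ for all $\alpha$, where $b>0$, and that $S:=\sum_\alpha\operatorname{Var}Y_\alpha$ is positive and finite. For every $t\ge0$,*

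$$\mathbb P(X\ge\mathbb EX+t)\le\exp\Bigl(-\frac{S}{b^2\chi^*}\,\varphi\Bigl(\frac{bt}{S}\Bigr)\Bigr)\le\exp\Bigl(-\frac{t^2}{2\chi^*(S+bt/3)}\Bigr). \tag{2.2}$$

**Corollary 2.3.** *Let $X$ be given by (1.1), with $N:=|\mathcal A|$ and all $Y_\alpha\sim\mathrm{Be}(p)$, where $0<p<1$. For every $t\ge0$,*

$$\mathbb P(X\ge\mathbb EX+t)\le\exp\Bigl(-\frac{Np}{(1-p)\chi^*}\,\varphi\Bigl(\frac t{Np}\Bigr)\Bigr)\le\exp\Bigl(-\frac{t^2}{2\chi^*(1-p)(Np+t/3)}\Bigr), \tag{2.3}$$

$$\mathbb P(X\le\mathbb EX-t)\le\exp\Bigl(-\frac{N(1-p)}{p\chi^*}\,\varphi\Bigl(\frac t{N(1-p)}\Bigr)\Bigr), \tag{2.4}$$

$$\mathbb P(X\le\mathbb EX-t)\le\exp\Bigl(-\frac{t^2}{2\chi^*Np}\Bigr). \tag{2.5}$$

These statements contain Theorems 2.3, 2.5 and 3.4 and Corollaries 2.4 and 2.6 of [9]. Indeed, $\varphi$ increases on $[0,\infty)$, and the bounds there arise from ours by shrinking the argument of $\varphi$ or the constant $\frac12$, and possibly enlarging $\chi^*$. The larger value is either the weight of a given cover, or $\Delta+1$ for a dependency graph of maximum degree $\Delta$ (use a greedy colouring).

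## 3. Proofs

Independence and covers enter only through the following lemma.

**Lemma 3.1.** *Let $B$ be an event with $\mathbb P(B)>0$. For each $\alpha$, let $R_\alpha>0$ be a function of $Y_\alpha$ with $\mathbb ER_\alpha\le1$ and $\ln R_\alpha$ integrable, and let $z_\alpha$ be a number with $0\le z_\alpha\le\mathbb E(\ln R_\alpha\mid B)$. Then*

$$\sum_{\alpha\in\mathcal A}z_\alpha\le\chi^*\ln\frac1{\mathbb P(B)}.$$

*Proof.* For an independent set $I$, Jensen's inequality gives

$$\sum_{\alpha\in I}z_\alpha\le\ln\mathbb E\Bigl(\prod_{\alpha\in I}R_\alpha\Bigm|B\Bigr)\le\ln\frac{\mathbb E\prod_{\alpha\in I}R_\alpha}{\mathbb P(B)}\le\ln\frac1{\mathbb P(B)}. \tag{3.1}$$

Take a proper fractional cover of total weight $\chi^*$. Since $z_\alpha\ge0$,

$$\sum_{\alpha\in\mathcal A}z_\alpha\le\sum_jw_j\sum_{\alpha\in\mathcal A_j}z_\alpha\le\chi^*\ln\frac1{\mathbb P(B)}.\qquad\square$$

*Proof of Theorem 2.1.* Let $B$ be either of the two events; we may assume $\mathbb P(B)>0$. By widening the intervals by $\varepsilon$ and letting $\varepsilon\to0$ at the end, we may also assume $a_\alpha<Y_\alpha<b_\alpha$. Put

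$$c_\alpha:=b_\alpha-a_\alpha,\qquad U_\alpha:=\frac{Y_\alpha-a_\alpha}{c_\alpha},\qquad p_\alpha:=\mathbb EU_\alpha,\qquad q_\alpha:=\mathbb E(U_\alpha\mid B),$$

so that $U_\alpha,p_\alpha,q_\alpha\in(0,1)$. Omitting the index $\alpha$, define

$$R:=U\,\frac qp+(1-U)\,\frac{1-q}{1-p}.$$

Then $\mathbb ER=1$, and $\ln R$ is bounded. By the concavity of the logarithm and $s(1-s)\le\frac14$,

$$\mathbb E(\ln R\mid B)\ge q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}=\int_p^q\frac{q-s}{s(1-s)}\,ds\ge2(q-p)^2, \tag{3.2}$$

whichever of $p$ and $q$ is larger. The Cauchy–Schwarz inequality and Lemma 3.1 with $z_\alpha:=2(q_\alpha-p_\alpha)^2$ now yield

$$t^2\le\bigl(\mathbb E(X\mid B)-\mathbb EX\bigr)^2=\Bigl(\sum_\alpha c_\alpha(q_\alpha-p_\alpha)\Bigr)^2\le\Bigl(\sum_\alpha c_\alpha^2\Bigr)\cdot\frac{\chi^*}2\ln\frac1{\mathbb P(B)}.$$

Solving for $\mathbb P(B)$ gives (2.1). $\square$

**Remark 3.2.** The nature of $B$ was used only in the last display. Thus, if $a_\alpha\le Y_\alpha\le b_\alpha$ with $a_\alpha<b_\alpha$, every event $B$ of positive probability satisfies

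$$\sum_{\alpha\in\mathcal A}\Bigl(\frac{\mathbb E(Y_\alpha\mid B)-\mathbb EY_\alpha}{b_\alpha-a_\alpha}\Bigr)^2\le\frac{\chi^*}2\ln\frac1{\mathbb P(B)}. \tag{3.3}$$

For independent symmetric signs, (3.3) is the level-1 inequality, also known as Chang's lemma. An entropy proof of that case was given by Impagliazzo, Moore and Russell [8].

**Remark 3.3.** The refinement noted in [9, Remark 3.3] follows too. Take any proper fractional cover and put $T:=\sum_jw_j(\sum_{\alpha\in\mathcal A_j}c_\alpha^2)^{1/2}$. Applying (3.1) and the Cauchy–Schwarz inequality within each $\mathcal A_j$, we get

$$t\le\sum_jw_j\sum_{\alpha\in\mathcal A_j}c_\alpha|q_\alpha-p_\alpha|\le T\Bigl(\frac12\ln\frac1{\mathbb P(B)}\Bigr)^{1/2}.$$

Hence both tail probabilities are at most $\exp(-2t^2/T^2)$.

*Proof of Theorem 2.2.* After centring and scaling, $\mathbb EY_\alpha=0$ and $b=1$. Let $B:=\{X\ge t\}$ and assume $\mathbb P(B)>0$. Put $h:=\ln(1+t/S)\ge0$ and $g:=e^h-1-h$. For $y\le1$, Taylor's formula gives

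$$e^{hy}-1-hy=h^2y^2\int_0^1(1-s)e^{shy}\,ds\le h^2y^2\int_0^1(1-s)e^{sh}\,ds=gy^2.$$

Thus $\mathbb Ee^{hY_\alpha}\le1+g\operatorname{Var}Y_\alpha$, and $R_\alpha:=\exp(hY_\alpha-g\operatorname{Var}Y_\alpha)$ has mean at most $1$. Let $z_\alpha:=\mathbb E(\ln R_\alpha\mid B)$. Whenever this is negative, replace $R_\alpha$ by $1$ and $z_\alpha$ by $0$, which only increases $\sum_\alpha z_\alpha$. By Lemma 3.1,

$$\chi^*\ln\frac1{\mathbb P(B)}\ge h\,\mathbb E(X\mid B)-gS\ge ht-gS=S\varphi(t/S).$$

This is the first inequality in (2.2).

The second follows from $\varphi(x)\ge x^2/(2+2x/3)$ for $x\ge0$. To verify this, note that both sides vanish at $0$ together with their first derivatives, while their second derivatives satisfy $(1+x)^{-1}\ge(1+x/3)^{-3}$. $\square$

*Proof of Corollary 2.3.* Here $S=Np(1-p)$. Theorem 2.2 with $b=1-p$ gives (2.3). Applied to the variables $1-Y_\alpha$ with $b=p$, it gives (2.4) and

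$$\mathbb P(X\le\mathbb EX-t)\le\exp\Bigl(-\frac{t^2}{2\chi^*p\,(N(1-p)+t/3)}\Bigr).$$

If $t\le Np$, then $N(1-p)+t/3\le N$ and (2.5) follows. If $t>Np$, the probability is $0$. $\square$

## 4. Examples

**Example 4.1** (U-statistics). Let $\xi_1,\dots,\xi_n$ be independent and $1\le d\le n$. Let $\mathcal A$ consist of the $N=\binom nd$ subsets of $\{1,\dots,n\}$ of size $d$, and let $Y_\alpha\in[0,1]$ be a function of $(\xi_i)_{i\in\alpha}$. Any $k:=\lfloor n/d\rfloor$ disjoint members of $\mathcal A$ form an independent set. Giving all such sets equal weight shows that $\chi^*\le N/k$. For $\varepsilon>0$, Theorem 2.1 then yields Hoeffding's bound [7]

$$\mathbb P(X\ge\mathbb EX+\varepsilon N)\le e^{-2k\varepsilon^2}.$$

**Example 4.2** (Random graphs). Let $n\ge3$ and $0<p<1$. For each triple $\alpha$ of vertices, let $Y_\alpha$ indicate that $\alpha$ spans a triangle in $G(n,p)$. As in [6], colour $\{i,j,k\}$ by $i+j+k$ modulo $n$. Distinct triples of one colour share no edge, so $\chi^*\le n$. With $\mu:=\mathbb EX=\binom n3p^3$ and $\varepsilon>0$, Corollary 2.3 gives

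$$\mathbb P(X\ge(1+\varepsilon)\mu)\le\exp\Bigl(-\frac{\varepsilon^2\mu}{2n(1+\varepsilon/3)}\Bigr),\qquad\mathbb P(X\le(1-\varepsilon)\mu)\le\exp\Bigl(-\frac{\varepsilon^2\mu}{2n}\Bigr).$$

Compare [9, Example 4.3], where it is explained that bounds of this order are not sharp for small $p$. Moreover, (3.3) limits the effect of conditioning on any event $B$ of positive probability:

$$\sum_\alpha\bigl(\mathbb P(Y_\alpha=1\mid B)-p^3\bigr)^2\le\frac n2\ln\frac1{\mathbb P(B)}.$$

## 5. Further remarks

**Remark 5.1.** The earlier proofs apply the cover to centred random variables. These take both signs, so the cover must be made exact. They are also dependent, so the classes must be recombined, either by a convexity inequality or by a union bound that loses a factor equal to the number of classes [9, Remark 5.2]. We apply the cover to the nonnegative constants $z_\alpha$, and neither difficulty arises.

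**Remark 5.2.** For an indicator $U$, the variable $R$ in the proof of Theorem 2.1 is the likelihood ratio of $\mathrm{Be}(q)$ to $\mathrm{Be}(p)$. Products of such affine factors are familiar from betting methods in statistics, see e.g. Waudby-Smith and Ramdas [12]. The last inequality in (3.2) is Pinsker's inequality for two-point distributions. The line (3.2) does the work usually done by Hoeffding's bound [7, (4.16)] for the moment generating function. The conditional means $q_\alpha$ determine the factors $R_\alpha$, so no parameter is left to optimize.

**Remark 5.3.** Lemma 3.1 is not stronger than the Hölder method. It can also be deduced from $\mathbb E\prod_\alpha R_\alpha^{1/\chi^*}\le1$, which is the type of inequality proved in [11]. This is an instance of the duality between Hölder-type and entropy inequalities studied by Carlen and Cordero-Erausquin [3]. What a tail bound requires, however, is only Lemma 3.1, and that follows directly from the definition of $\chi^*$.
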